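\documentclass[12pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RC}{\mathrm{RC}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{conclusion}[theorem]{Conclusion}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}

\begin{document}
\title{Exact integrated risk capital models under parameter uncertainty for normal and non-normal subrisks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A risk capital model is called appropriate if the next loss stays below the modelled $\alpha$-quantile with probability exactly $\alpha$, for every $\alpha$ and every value of the unknown parameter. Fr\"ohlich and Weng obtained such a model for a sum of normal subrisks by means of a correction factor that involves the true variances. We dispense with the correction factor, the knowledge of true parameters and the normality assumption. For families with a complete sufficient statistic we prove: if each subrisk has an appropriate model based on $k\ge2$ observations, then $k+3$ observations suffice for one joint model that is appropriate for all subrisks, their sum and any finite list of further portfolios. Five observations suffice for correlated lognormal subrisks and for independent Pareto and gamma subrisks, with all parameters unknown.

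We also show that no appropriate model for the sum exists if the subrisks are standard normal with an unknown copula, and that the fiducial models of independent normal subrisks can be coupled appropriately if and only if all sample sizes agree.
\end{abstract}

\section{Introduction}
An insurer carrying subrisks $\bs X_1,\ldots,\bs X_m$ reports a capital figure for each of them and another one for the total $\bs X_{sum}=\sum\bs X_j$. In an integrated model all these figures are quantiles read off one simulated vector $(\bs Y_1,\ldots,\bs Y_m)$.

\smallskip
Since the parameter $\theta$ of the true distribution is unknown, the simulated distribution is fitted to past losses, and the capital is random. Following \cite{gerrard,fw15} we require that the capital at level $\alpha$ covers the next loss with probability exactly $\alpha$, where both the past and the future losses are random. A model with this property for all $\alpha$ and $\theta$ is called \textbf{appropriate}.

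\smallskip
For independent normal subrisks with sample means $\hat\mu_j$ and fiducial models $\bs Y_j$, Fr\"ohlich and Weng \cite[Theorem 4.1]{fw17} proved that
$$(1-\bs a_{sim})\sum\hat\mu_j+\bs a_{sim}\sum\bs Y_j$$
is appropriate for $\bs X_{sum}$. Their random factor $\bs a_{sim}$ depends on the true variance ratios, and the version with estimated ratios is supported by simulations only. They ask whether the subrisks can be modelled so that every $\bs Y_j$ and the plain sum $\sum\bs Y_j$ are appropriate. They also leave open the case of non-normal subrisks. We address both questions:
\begin{itemize}
\item Our main result is Theorem \ref{thm:main}. Under a condition on a sufficient statistic it gives a joint model, computed from the data alone, that is appropriate for any prescribed finite set of portfolios. For complete families the condition holds as soon as each single subrisk has an appropriate model. The theorem covers lognormal subrisks with unknown correlations as well as Pareto and gamma subrisks (Corollary \ref{cor:main}).
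\item We identify two obstructions (Section \ref{sec:neg}). With unequal sample sizes no copula makes the sum of the fiducial models appropriate, not even a copula that uses the true parameters. If the true copula is completely unknown, the sum may have no appropriate model although the marginals are known.
\end{itemize}
In the normal setting of \cite{fw17} there is also an explicit solution for all sample sizes of at least two (Section \ref{sec:normal}). It is an adaptation of a classical device of Scheff\'e \cite{scheffe}.

Exact results for a single risk usually rest on a pivot (see e.g.\ \cite{bignozzi,fw15,gerrard,pitera} and the survey \cite{tian}). For normal sums the problem is a predictive form of the Behrens--Fisher problem. There Taraldsen \cite{taraldsen} recently proved that the fiducial solution is conservative, and Wang and Liu \cite{wangliu} studied the optimality of a conservative interval. These results give inequalities for a single linear combination. We are not aware of an earlier model that is exact at all levels for a sum of lognormal or Pareto risks with unknown parameters, even without requirements on the marginals.

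\section{Preliminaries}\label{sec:pre}
\begin{notation}
Losses, data and simulated quantities are set in bold type when they are regarded as random. The future loss vector $\bs X=(\bs X_1,\ldots,\bs X_m)$ has a law $P_\theta$ from a given family of laws with Lebesgue densities on $\R^m$. It is independent of the data $\bs D$. Unless stated otherwise, $\bs D=(\bs X^{(1)},\ldots,\bs X^{(n)})$ consists of $n$ independent copies of $\bs X$.

A \textbf{model} is a Markov kernel that assigns to the data a probability measure on $\R^m$, the law of the modelled risk $\bs Y$. A \textbf{portfolio} is a vector $w\in\R^m\setminus\{0\}$. We write $F_w(\cdot\,;D)$ for the distribution function of $w\cdot\bs Y$, and $\RC_w(\alpha;D)=\inf\{t:F_w(t;D)\ge\alpha\}$ for the risk capital. The $w$-projection of a measure is its image under $y\mapsto w\cdot y$. The Euclidean norm is $|\cdot|$, and $\|\eta\|$ is the total mass of the variation $|\eta|$ of a signed measure $\eta$.
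\end{notation}

\begin{definition}[cf.\ \cite{fw17,gerrard}]\label{def:app}
A model is \textbf{appropriate for $w$} if
$$P_\theta\bigl(w\cdot\bs X\le\RC_w(\alpha;\bs D)\bigr)=\alpha\qquad\text{for all $\theta$ and all }0<\alpha<1 .$$
It is an \textbf{appropriate integrated model} if this holds for the $m$ coordinate vectors and for $w=(1,\ldots,1)$.
\end{definition}

We have $F_w(t;D)<\alpha$ if and only if $t<\RC_w(\alpha;D)$. Moreover $w\cdot\bs X$ has no atoms and is independent of $\bs D$. Hence a model is appropriate for $w$ if and only if
\begin{equation}\label{eq:pit}
\bs U_w:=F_w(w\cdot\bs X;\bs D)\ \text{ is uniform on $[0,1]$ for every }\theta .
\end{equation}
As $\bs U_{-w}=1-\bs U_w$ almost surely, only the line spanned by $w$ matters.

\begin{example}\label{ex:known}
We recall two known constructions.
\begin{enumerate}
\item Let $\bs X_j\sim N(\mu_j,\sigma_j^2)$ be observed $n_j\ge2$ times, with sample mean $\hat\mu_j$ and unbiased sample variance $\hat\sigma_j^2$. The fiducial or ``inversion'' method of \cite{fw15} gives the appropriate Student model
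\begin{equation}\label{eq:fid}
\bs Y_j\sim\hat\mu_j+s_j\,\bs t_{\nu_j},\qquad \nu_j=n_j-1,\quad s_j=\hat\sigma_j\sqrt{1+1/n_j}.
\end{equation}
\item Let $\bs J$ count the indices $h\le n$ with $w\cdot\bs X^{(h)}\le w\cdot\bs X$, and let $\bs\tau$ be an independent uniform variable. By exchangeability, $(\bs J+\bs\tau)/(n+1)$ is uniform. This is the simplest conformal predictive distribution \cite{vovk}. It is not a model in our sense, because it puts mass $1/(n+1)$ at $\pm\infty$. For $\alpha>n/(n+1)$ the capital is infinite with positive probability.
\end{enumerate}
\end{example}

\section{Two obstructions to aggregation}\label{sec:neg}
It was observed in \cite{fw17} that the sum of independent variables (\ref{eq:fid}) is not appropriate. One may hope to repair this by choosing another copula. For unequal sample sizes this is impossible. The proof uses quantile bounds of Makarov type \cite{makarov}.

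\begin{theorem}\label{thm:copula}
Let the subrisks be independent and normal with unknown means and variances. Let them be observed in independent samples whose sizes $n_j\ge2$ are not all equal. Then no model with the marginals (\ref{eq:fid}) is appropriate for $\bs X_{sum}$, even if its copula may depend on the data and on $\theta$. For $m=2$ and any fixed $\theta$, the probability of insolvency at level $1-\varepsilon$ is $O(\varepsilon^2)$ as $\varepsilon\to0$.
\end{theorem}
\begin{proof}
Assume $\nu_1<\nu_2$. The upper $\beta$-quantile $t_j(\beta)$ of $\bs t_{\nu_j}$ satisfies $t_j(\beta)\beta^{1/\nu_j}\to K_j\in(0,\infty)$ as $\beta\to0$. Let $q$ be the $(1-\varepsilon)$-quantile of $\sum(\bs Y_j-\hat\mu_j)$, and put $B=\sum_{l\ge3}s_lt_l(\varepsilon/m)$. Let $\{i,j\}=\{1,2\}$ and $\lambda>0$, and let $\varepsilon$ be small. Given the data, the inequalities
\begin{gather*}
\bs Y_i-\hat\mu_i\ge s_it_i((\lambda+3)\varepsilon),\qquad \bs Y_j-\hat\mu_j\ge-s_jt_j(\lambda\varepsilon),\\
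\bs Y_l-\hat\mu_l\ge-s_lt_l(\varepsilon/m)\quad(l\ge3)
\end{gather*}
hold simultaneously with probability at least $(\lambda+3)\varepsilon-\lambda\varepsilon-\varepsilon>\varepsilon$. Therefore
$$q+B\ge s_it_i((\lambda+3)\varepsilon)-s_jt_j(\lambda\varepsilon).$$
We use this with $i=1$ and $\lambda=1$, and with $i=2$ and a large $\lambda$. In terms of $z_j=K_js_j\varepsilon^{-1/\nu_j}$ we get
$$q+B\ge c_{11}z_1-c_{12}z_2,\qquad q+B\ge c_{22}z_2-c_{21}z_1 .$$
The coefficients do not depend on the data, and as $\varepsilon\to0$
$$(c_{11},c_{12},c_{22},c_{21})\to\bigl(4^{-1/\nu_1},\,1,\,(\lambda+3)^{-1/\nu_2},\,\lambda^{-1/\nu_1}\bigr).$$
Since $\nu_1<\nu_2$, we can fix $\lambda$ so that $c_{11}c_{22}-c_{12}c_{21}$ has a positive limit. Add the two inequalities with weights $c_{22}+c_{21}$ and $c_{11}+c_{12}$. This gives $q+B\ge c(z_1+z_2)$ for all small $\varepsilon$, with a constant $c>0$.

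Put $\bs W=\sum(\bs X_j-\hat{\bs\mu}_j)$. The probability of insolvency is at most
\begin{equation}\label{eq:ruin}
P_\theta\bigl(\bs W+\bs B>c(\bs z_1+\bs z_2)\bigr).
\end{equation}
Let $m=2$, so that $\bs B=0$. The variables $\bs W,\bs s_1,\bs s_2$ are independent, and $P(\bs s_j<t)\le\mathrm{const}\cdot t^{\nu_j}$ for all $t>0$. Hence (\ref{eq:ruin}) is at most $\mathrm{const}\cdot\varepsilon^2E|\bs W|^{\nu_1+\nu_2}=:A\varepsilon^2$.

If $m>2$, fix $\sigma_1,\sigma_2$ and a small $\varepsilon$ with $A\varepsilon^2<\varepsilon$. As $\sigma_3,\ldots,\sigma_m\to0$, the probability (\ref{eq:ruin}) tends to its value for $m=2$. So it is eventually smaller than $\varepsilon$.
\end{proof}

The second obstruction shows that a general existence theorem needs an assumption on the joint law.

\begin{theorem}\label{thm:unknown}
Consider the family of all laws on $\R^2$ that have a density and standard normal marginals. For no sample size $n$ is there a model that is appropriate for $\bs X_1+\bs X_2$.
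\end{theorem}
\begin{proof}
Suppose there is one. Write $F$ and $\bs U$ for $F_w$ and $\bs U_w$ with $w=(1,1)$, and let $P$ be the standard normal law on $\R^2$. The variable $\bs U$ is a function of the $n+1$ points $\bs X,\bs X^{(1)},\ldots,\bs X^{(n)}$. Let $N_h(x,\cdot)$ be its law when the $h$-th point is fixed at $x$ and the others are drawn independently from $P$. Then $N(x,\cdot)=\sum_hN_h(x,\cdot)$ has mass $n+1$, and for every interval $I$
$$N(x,I)\ge P\bigl(F(x_1+x_2;\bs D)\in I\bigr).$$
Let $\eta$ be a signed measure with zero marginals and a bounded, compactly supported density. For small $|t|$ the law $P+t\eta$ belongs to the family, so the probability of $\{\bs U\in I\}$ does not depend on $t$. Differentiation at $t=0$ gives
\begin{equation}\label{eq:add}
\int N(x,I)\,\eta(dx)=0 .
\end{equation}

Under $P$ we have $F(t;\bs D)<1$ almost surely for each $t$, since otherwise $\bs U$ would have an atom at $1$. Also $F(t;\bs D)\to1$ as $t\to\infty$. Given $b<1$ we can thus choose $t$, and then $b'\in(b,1)$, such that $P(F(t;\bs D)>b)\ge3/4$ and $P(F(t+1;\bs D)\le b')\ge3/4$. Repeating this, we obtain disjoint intervals $I_1,\ldots,I_{2n+3}$ and numbers $t_l$ with
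$$N(x,I_l)\ge1/2\quad\text{whenever }x_1+x_2\in[t_l,t_l+1].$$
Let $P_{l,L}$ be the law of $(\bs A,\bs B-\bs A)$, where $\bs A$ and $\bs B$ are independent and uniform on $[-L,L]$ and $[t_l,t_l+1]$. Let $P'_{l,L}$ be the product of its marginals. Equation (\ref{eq:add}) with $\eta=P_{l,L}-P'_{l,L}$ yields $\int N(x,I_l)\,dP'_{l,L}\ge1/2$. If $\Lambda_L$ is the uniform law on $[-L,L]^2$, then $\|P'_{l,L}-\Lambda_L\|\to0$ as $L\to\infty$. This leads to the contradiction
$$n+1\ge\sum_{l=1}^{2n+3}\int N(x,I_l)\,d\Lambda_L\ge n+\tfrac32-o(1).$$
\end{proof}

\begin{conclusion}
An appropriate integrated model may require changing the standalone models, and its existence depends on the family of joint laws.
\end{conclusion}

\section{Results for normally distributed subrisks}\label{sec:normal}
We return to independent normal subrisks with arbitrary sample sizes $n_j\ge2$. The construction combines Scheff\'e's pairing of contrasts \cite{scheffe} with a multivariate $t$-distribution as in \cite{geisser}. Put $\nu=\min_jn_j-1$ and define vectors $E_1,\ldots,E_\nu\in\R^m$ by
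$$(E_l)_j=\sqrt{1+\frac1{n_j}}\cdot\frac{x_j^{(1)}+\cdots+x_j^{(l)}-l\,x_j^{(l+1)}}{\sqrt{l(l+1)}} .$$
With independent variables $\bs Z_l'\sim N(0,1)$ and $\bs C'\sim\chi^2(\nu)$, set
\begin{equation}\label{eq:mvt}
\bs Y=\hat\mu+\frac1{\sqrt{\bs C'}}\sum_{l=1}^\nu\bs Z_l'E_l .
\end{equation}
Given $\bs C'$, each $\bs Y_j$ is normal. So it is a normal risk with a simulated parameter, as in \cite{fw17}.

\begin{proposition}\label{prop:normal}
The model (\ref{eq:mvt}) is appropriate for every portfolio. If all $n_j$ are equal, its marginals are (\ref{eq:fid}), and it remains appropriate for jointly normal subrisks with an unknown nonsingular covariance matrix.
\end{proposition}
\begin{proof}
The contrasts are orthonormal and orthogonal to the constants. Hence in both cases $\bs X-\hat{\bs\mu},\bs E_1,\ldots,\bs E_\nu$ are independent, centred normal vectors with the same covariance matrix. Put $s_w^2=\nu^{-1}\sum_l(w\cdot E_l)^2$. Then $w\cdot(\bs X-\hat{\bs\mu})/\bs s_w\sim\bs t_\nu$. Given the data, $w\cdot(\bs Y-\hat\mu)/s_w\sim\bs t_\nu$ as well, and (\ref{eq:pit}) follows. For equal $n_j$ the contrasts form a basis of the residual space, so $s_w=s_j$ for the $j$-th coordinate vector.
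\end{proof}

\begin{rem}
Together with Theorem \ref{thm:copula} this shows that the marginals (\ref{eq:fid}) extend to an appropriate integrated model \emph{if and only if} $n_1=\cdots=n_m$. The proof of Theorem \ref{thm:copula} applies unchanged when $s_j$ is computed from only $\nu_j\le n_j-1$ orthonormal contrasts. Such Student marginals must therefore have a common number of degrees of freedom, and (\ref{eq:mvt}) uses the largest possible one.
\end{rem}

\section{Results for families with a sufficient statistic}\label{sec:main}
For non-normal sums we have no pivot at hand. We start from Example \ref{ex:known}(2) and move the mass at infinity to remote finite positions. This causes a small error that depends on $\theta$. We estimate the error without bias and cancel it, for each portfolio separately and without disturbing the others. The following condition keeps the estimate uniformly small. The use of conditional laws given a sufficient statistic for prediction goes back to Faulkenberry \cite{faulkenberry}.

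\begin{definition}
The family satisfies \textbf{condition $(S_k)$} if a sample $\bs X^{(1)},\ldots,\bs X^{(k+1)}$ has a sufficient statistic $\bs T$, with values in a Euclidean space, such that:
\begin{enumerate}
\item For each $\delta>0$ there is a finite measurable function $R$ with
$$P\bigl(|\bs X^{(k+1)}|>R(\bs X^{(1)},\ldots,\bs X^{(k)})\bigm|\bs T\bigr)\le\delta\quad\text{a.s.\ for every }\theta.$$
\item Some statistic $\bs V$ of this sample is uniform on $[0,1]$ and independent of $\bs T$ for every $\theta$.
\end{enumerate}
\end{definition}
Throughout we use a regular conditional law of the sample given $\bs T$ that is free of $\theta$. It exists by sufficiency \cite[Section 2.6]{lr}.

\begin{theorem}\label{thm:main}
Suppose that $(S_k)$ holds for some $k\ge2$. Let $n\ge k+3$ and $0<\kappa<1$, and let $w_1,\ldots,w_p$ be any portfolios. Then there is a model that is appropriate for each of $w_1,\ldots,w_p$. It depends on the data only and uses neither $\theta$ nor external randomization. In particular, an appropriate integrated model exists.

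Moreover, for every $\theta$, with probability at least $1-\kappa$ the modelled law and the empirical law of the data differ by at most $(k+1)/n$ on all Borel sets.
\end{theorem}

By the observation after (\ref{eq:pit}) we may assume that the $w_i$ are pairwise non-parallel unit vectors. After changing signs, we may also fix $y_*\in\R^m$ with $w_i\cdot y_*\ge2$ for all $i$.

The next lemma moves mass in one projection while leaving the others unchanged. Taking differences along directions that a projection cannot see is a standard device in tomography. The passage to ever larger steps is modelled on the telescoping arguments behind Marchaud's inequality and Hyers' stability theorem \cite{hyers}.

\begin{lemma}\label{lem:ghost}
Put $C=p\,2^{p+2}$, and let $-R\le a_i<b_i\le R$ for $i=1,\ldots,p$. There are signed measures $\gamma_1,\ldots,\gamma_p$ and a measure $\Gamma$ of mass $C$ on $\R^m$, depending measurably on $R$ and the $a_i,b_i$, such that:
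\begin{enumerate}
\item[(a)] The $w_i$-projection of $\gamma_i$ is $\delta_{a_i}-\delta_{b_i}$, and its $w_j$-projection is zero for $j\ne i$.
\item[(b)] $\sum_i|\gamma_i|\le\Gamma$.
\item[(c)] The $w_i$-projection of $\Gamma$ equals $\delta_{a_i}+\delta_{b_i}$ on $[-R,R]$. It gives mass $C/2-1$ to each of $(-\infty,-R)$ and $(R,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $M_0=R$, $L_h=2^{p+1}M_h$ and $M_{h+1}=M_h+2pL_h$. Let $\omega_h$ be the uniform law on $[L_h,2L_h]$. Fix $i$ and define signed measures on $\R$ by $\eta_0=\delta_{a_i}-\delta_{b_i}$ and
$$\eta_{h+1}=\eta_h-\eta_h*(\delta_0-\omega_h)^{*(p-1)}=\eta_h*\omega_h*\sum_{g=0}^{p-2}(\delta_0-\omega_h)^{*g}.$$
Each $\eta_h$ has total mass zero and is carried by $[-R,M_h]$. For $h\ge1$ it is carried by $(R,M_h]$, because all $L_h$ exceed $2R$. The vanishing total mass gives
$$\|\eta_h*\omega_h\|\le\int\|\delta_x*\omega_h-\omega_h\|\,|\eta_h|(dx)\le\frac{2M_h}{L_h}\|\eta_h\|=2^{-p}\|\eta_h\|.$$
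The sum over $g$ has norm at most $2^{p-1}$. Hence $\|\eta_{h+1}\|\le\|\eta_h\|/2$ and $\|\eta_h\|\le2^{1-h}$.

For $j\ne i$ choose $v_j$ with $w_i\cdot v_j=1$ and $w_j\cdot v_j=0$. Choose $z$ with $w_i\cdot z=0$ and $w_j\cdot z\ne0$ for all $j\ne i$. For $x,s_j\in\R$ and $\epsilon=\pm1$ put
$$\Phi_h\bigl(x,(s_j)_{j\ne i},\epsilon\bigr)=xw_i+\sum_{j\ne i}s_jv_j+\epsilon AM_{h+1}z .$$
Here the constant $A$ depends only on the chosen vectors. We take it so large that, for $j\ne i$, $|x|\le M_h$ and all $s$-coordinates in $[0,2L_h]$, the number $w_j\cdot\Phi_h$ lies outside $[-R,R]$ and has the sign of $\epsilon\,w_j\cdot z$. With $\chi=(\delta_{-1}+\delta_1)/2$ define the sums of image measures
\begin{align*}
\gamma_i&=\sum_{h\ge0}(\Phi_h)_\#\bigl(\eta_h\otimes(\delta_0-\omega_h)^{\otimes(p-1)}\otimes\chi\bigr),\\
\Gamma_i&=\sum_{h\ge0}(\Phi_h)_\#\bigl(|\eta_h|\otimes(\delta_0+\omega_h)^{\otimes(p-1)}\otimes\chi\bigr).
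\end{align*}
Then $|\gamma_i|\le\Gamma_i$ and $\|\Gamma_i\|\le2^{p+1}$. Since $w_i\cdot\Phi_h=x+\sum s_j$, the $w_i$-projection of $\gamma_i$ is $\sum_h(\eta_h-\eta_{h+1})=\eta_0$. For $j\ne i$, the function $w_j\cdot\Phi_h$ does not involve $s_j$, and $\delta_0-\omega_h$ has total mass zero. This proves (a).

Write $\Gamma_i=\Gamma_i^0+\Gamma_i'$, where $\Gamma_i^0$ is the part with $h=0$ and all $s_j=0$. The $w_i$-projection of $\Gamma_i^0$ is $\delta_{a_i}+\delta_{b_i}$. Each of its other projections avoids $[-R,R]$ and has equal mass on both sides. All $p$ projections of $\Gamma_i'$ avoid $[-R,R]$. Let $\Gamma_i''$ be the image of $\Gamma_i'$ under $y\mapsto-y$. The measure $\sum_i(\Gamma_i^0+\Gamma_i'+\Gamma_i'')$ has mass at most $C$. We bring its mass up to $C$ by adding a multiple of $\delta_{Ry_*}+\delta_{-Ry_*}$. The result $\Gamma$ satisfies (b) and (c). All operations used are measurable in the parameters.
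\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put
$$r=n-3,\qquad c=\frac1{2C}\le\frac1{16},\qquad\delta=\frac{\kappa c}{24(r+1)},\qquad\rho(\tau)=c\min(\tau,1-\tau).$$

\emph{Step 1: auxiliary variables.}
Let $\bs Z=(\bs X^{(n-k)},\ldots,\bs X^{(n)})$ be the block of the last $k+1$ observations. It contains neither $\bs X^{(1)}$ nor $\bs X^{(2)}$. From the binary digits of $V(\bs Z)$ we obtain three independent variables: uniform variables $\bs\tau$ and $\bs V'$, and $\bs\beta\in\{0,1\}$ with $P(\bs\beta=1)=\kappa$. They are independent of $T(\bs Z)$. We use $\bs V'$ to draw a new block from the conditional law given $T(\bs Z)$, and we substitute it for $\bs Z$.

The modified data are again $n$ independent copies of $\bs X$. The modified data, $\bs\tau$, $\bs\beta$ and $\bs X$ are mutually independent, and the first three are functions of the original data. From now on $\bs X^{(h)}$ and $\bs Z$ refer to the modified data.

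\emph{Step 2: two preliminary models.}
By $(S_k)$ there are functions $R_1\le R_2\le\cdots$ of $x^{(1)},\ldots,x^{(k)}$ with $R_l\ge l+|x^{(1)}|+|x^{(2)}|$ and
\begin{equation}\label{eq:radii}
P\bigl(|\bs X^{(k+1)}|>R_l(\bs X^{(1)},\ldots,\bs X^{(k)})\bigm|\bs T\bigr)\le\delta4^{-l}.
\end{equation}
Let points $x^{(1)},\ldots,x^{(r)}$ be given; note that $r\ge k$. Let $a_i<b_i$ be the numbers $w_i\cdot x^{(1)}$ and $w_i\cdot x^{(2)}$ in increasing order. Ties have probability zero and are ignored. Take $\gamma_i$ and $\Gamma$ from Lemma \ref{lem:ghost} with $R=R_1$.

Let $Q^\pm$ be the law of $\pm(R_{\bs N}+|\bs W|)\,y_*$, where $\bs W\sim\Gamma/C$ and $\bs N$ are independent and $P(\bs N=l)=2^{-l}$ for $l\ge1$. For $\tau\in[0,1]$ define
\begin{align*}
Q^1_\tau&=\frac1{r+1}\Bigl(\sum_{h=1}^r\delta_{x^{(h)}}+\tau Q^-+(1-\tau)Q^+\Bigr),\\
Q^2_\tau&=\tau Q^-+(1-\tau)Q^++\rho(\tau)\Bigl(\Gamma-\frac C2(Q^-+Q^+)\Bigr).
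\end{align*}
Since $C\rho(\tau)/2\le\min(\tau,1-\tau)$, both are probability measures and
\begin{equation}\label{eq:room}
Q^2_\tau\ge\rho(\tau)\Gamma .
\end{equation}

Fix $i$ and a further point $x$. We write $\xi=(x^{(1)},\ldots,x^{(r)};x)$ and $t=w_i\cdot x$, and set
\begin{gather*}
\ell=\min\{l:|x|\le R_l\},\qquad J=\#\{h\le r:w_i\cdot x^{(h)}\le t\},\\
s=1_{\{a_i\le t\}}+1_{\{b_i\le t\}}-1 .
\end{gather*}
Let $F^\pm=Q^\pm\{y:w_i\cdot y\le t\}$ and
$$\Delta=F^--F^+,\qquad H=\Gamma\{y:w_i\cdot y\le t\}-\frac C2(F^-+F^+).$$
The distribution functions of the $w_i$-projections of $Q^1_\tau$ and $Q^2_\tau$, evaluated at $t$, are
$$f_1(\tau)=\frac{J+F^++\tau\Delta}{r+1},\qquad f_2(\tau)=F^++\tau\Delta+\rho(\tau)H .$$
We compare them with
$$f_1^0(\tau)=\frac{J+\tau}{r+1},\qquad f_2^0(\tau)=\tau+s\rho(\tau).$$
If $|t|\le R_1$, then $F^+=0$ and $\Delta=1$, and $H=s$ by Lemma \ref{lem:ghost}(c). Thus
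\begin{equation}\label{eq:agree}
f_1=f_1^0\ \text{ and }\ f_2=f_2^0\qquad\text{if }|t|\le R_1 .
\end{equation}
In all cases $|t|\le R_\ell$, so $\Delta\ge P(\bs N\ge\ell)=2^{1-\ell}$.

If $t>R_1$, then $F^-=1$, and therefore
$$H=\frac{C\Delta}2-\Gamma\{w_i\cdot y>t\},\qquad\Gamma\{w_i\cdot y>t\}\le C\,P(|\bs W|\ge|t|)\le C\Delta .$$
If $t<-R_1$, then $F^+=0$, and therefore
$$H=\Gamma\{w_i\cdot y\le t\}-\frac{C\Delta}2,\qquad\Gamma\{w_i\cdot y\le t\}\le C\,P(|\bs W|\ge|t|)\le C\Delta .$$
In both cases $|H|\le C\Delta/2$, so $f_2$ has slope at least $3\Delta/4$. Altogether, $f_1,f_2,f_1^0,f_2^0$ are continuous, piecewise linear maps of $[0,1]$ into itself with slopes at least $2^{-\ell}/(r+1)$.

\emph{Step 3: estimation of the error.}
For such a map $f$ let $K[f](u)$ be the Lebesgue measure of $\{\tau\in[0,1]:f(\tau)\le u\}$. On $[0,1]$ the function $K[f]$ is nondecreasing from $0$ to $1$, with Lipschitz constant at most $(r+1)2^\ell$. Define
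$$\Psi_i(u;\xi)=(1-\kappa)\bigl(K[f_1]-K[f_1^0]\bigr)(u)+\kappa\bigl(K[f_2]-K[f_2^0]\bigr)(u).$$
This function of $u$ vanishes at $0$ and $1$ and has Lipschitz constant at most $(r+1)2^\ell$. By (\ref{eq:agree}) it is identically zero if $\ell=1$.

The two configurations
\begin{align*}
\bs\xi&=(\bs X^{(1)},\ldots,\bs X^{(r)};\bs X),\\
\bs\xi^*&=(\bs X^{(n-k)},\ldots,\bs X^{(n-1)},\bs X^{(3)},\ldots,\bs X^{(n-k-1)};\bs X^{(n)})
\end{align*}
each consist of $r+1$ independent copies of $\bs X$. (The second group in $\bs\xi^*$ is empty if $n=k+3$.) Let $\hat{\bs\Psi}_i(u)$ be the integral of $\Psi_i(u;\bs\xi^*)$ with respect to the conditional law of $\bs Z$ given $T(\bs Z)$, the other observations being held fixed. It is a function of $\bs X^{(3)},\ldots,\bs X^{(n)}$ that does not involve $\theta$, and
\begin{equation}\label{eq:unb}
E_\theta\hat{\bs\Psi}_i(u)=E_\theta\Psi_i(u;\bs\xi)\qquad\text{for all }u,\theta .
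\end{equation}
The index $\ell$ of $\bs\xi^*$ depends on $\bs Z$ only. By (\ref{eq:radii}), the Lipschitz constant of $\hat{\bs\Psi}_i$ is at most
$$(r+1)\sum_{l\ge2}2^l\,\delta4^{1-l}=2(r+1)\delta=\frac{\kappa c}{12}.$$
The set where (\ref{eq:radii}) fails for some $l$ is null for every $\theta$, and there we put $\hat{\bs\Psi}_i=0$.

\emph{Step 4: the final model.}
Let $\zeta(u)=K[\mathrm{id}+\rho](u)+K[\mathrm{id}-\rho](u)-2u$. This function vanishes at $0$, $1/2$ and $1$. Its slope is $2c^2/(1-c^2)\le c/4$ for $|u-1/2|>c/2$, and $-2c/(1+c)$ for $|u-1/2|<c/2$. In particular $|\zeta(u)|\le(c/4)\min(u,1-u)$. Hence
$$\bs G_i(u)=u-\zeta(u)-\frac3\kappa\hat{\bs\Psi}_i(u)$$
is an increasing homeomorphism of $[0,1]$ with $|\bs G_i(u)-u|\le(c/2)\min(u,1-u)$. For $\bs h_i=\bs G_i^{-1}(\bs\tau)-\bs\tau$ this gives
$$|\bs h_i|\le\frac c2\bigl(\min(\bs\tau,1-\bs\tau)+|\bs h_i|\bigr),\qquad\text{so that}\quad|\bs h_i|\le\rho(\bs\tau).$$
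Compute $Q^1_\tau$, $Q^2_\tau$ and the $\gamma_i$ from $\bs X^{(1)},\ldots,\bs X^{(r)}$. We define the law of $\bs Y$ to be
\begin{equation}\label{eq:final}
Q^1_{\bs\tau}\quad\text{if }\bs\beta=0,\qquad\qquad Q^2_{\bs\tau}+\sum_{i=1}^p\bs h_i\gamma_i\quad\text{if }\bs\beta=1 .
\end{equation}
The second measure is nonnegative by (\ref{eq:room}) and Lemma \ref{lem:ghost}(b). It has mass one because each $\gamma_i$ has total mass zero.

\emph{Step 5: appropriateness.}
Fix $i$ and $\theta$, and evaluate $J$, $s$ and the four maps of Step 2 at $\bs\xi$. By Lemma \ref{lem:ghost}(a), the sum in (\ref{eq:final}) adds $\bs h_i$ to $F_{w_i}$ on $[a_i,b_i)$ and changes it nowhere else. So it affects $\bs U_{w_i}$ only on the event $\{\bs\beta=1,\ \bs s=0\}$. There (\ref{eq:agree}) applies, and the value $f_2(\bs\tau)=\bs\tau$ is replaced by $\bs G_i^{-1}(\bs\tau)$. Integration over $\bs\tau$ and $\bs\beta$ gives
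\begin{align*}
P_\theta(\bs U_{w_i}\le u)={}&(1-\kappa)E_\theta K[f_1^0](u)+\kappa E_\theta K[f_2^0](u)+E_\theta\Psi_i(u;\bs\xi)\\
&+\kappa E_\theta\bigl[1_{\{\bs s=0\}}(\bs G_i(u)-u)\bigr].
\end{align*}
By exchangeability, $\bs J$ is uniform on $\{0,\ldots,r\}$ and $\bs s$ is uniform on $\{-1,0,1\}$. Thus $E_\theta K[f_1^0](u)=u$ and $E_\theta K[f_2^0](u)=u+\zeta(u)/3$.

The variable $\bs s$ depends only on $\bs X^{(1)},\bs X^{(2)},\bs X$, whereas $\bs G_i$ depends only on $\bs X^{(3)},\ldots,\bs X^{(n)}$. They are therefore independent. With (\ref{eq:unb}) we conclude that
$$P_\theta(\bs U_{w_i}\le u)=u+\frac\kappa3\zeta(u)+E_\theta\Psi_i(u;\bs\xi)-\frac\kappa3\Bigl(\zeta(u)+\frac3\kappa E_\theta\hat{\bs\Psi}_i(u)\Bigr)=u .$$
This is (\ref{eq:pit}).

Finally, Step 1 leaves the first $n-k-1\le r$ observations unchanged. If $\bs\beta=0$, each of them has modelled mass at least $1/(n-2)>1/n$. The modelled law and the empirical law of the original data then have a common part of mass $(n-k-1)/n$. This proves the last assertion.
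\end{proof}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item Let $k\ge2$. Suppose that $k+1$ observations have a boundedly complete sufficient statistic (with Euclidean values), and that each single subrisk has an appropriate model based on $k$ observations. Then the conclusion of Theorem \ref{thm:main} holds for all $n\ge k+3$.
\item The conclusion holds for all $n\ge5$ if $\bs X$ consists of independent groups, each of one of the following types:
\begin{itemize}
\item a normal vector with unknown mean and unknown nonsingular covariance matrix, in which any fixed set of coordinates is exponentiated;
\item a Pareto variable with unknown threshold and tail index;
\item a gamma variable with unknown shape and scale.
\end{itemize}
\end{enumerate}
\end{corollary}
\begin{proof}
1. We verify $(S_k)$. Let $q_j(\alpha)$ be the standalone capital of the $j$-th subrisk, computed from $k$ observations. The event $\{\bs X_j^{(k+1)}\le\bs q_j(\alpha)\}$ has probability $\alpha$ for all $\theta$. By bounded completeness its conditional probability given $\bs T$ is $\alpha$ as well. So we may take
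$$R=\sum_{j=1}^m\Bigl(\bigl|q_j\bigl(\tfrac\delta{2m}\bigr)\bigr|+\bigl|q_j\bigl(1-\tfrac\delta{2m}\bigr)\bigr|\Bigr).$$
Let $\bs V$ be the standalone distribution function of the first subrisk, evaluated at $\bs X_1^{(k+1)}$. It is uniform by (\ref{eq:pit}), and hence independent of $\bs T$ by Basu's theorem.

2. Condition $(S_2)$ passes to independent groups: we join the statistics $\bs T$, add the radii belonging to $\delta/m$, and use one of the variables $\bs V$. It remains to treat each type.

For the first two types, three observations have a complete sufficient statistic \cite[Section 1.6]{lc}. It consists of the sums and the sums of products of the normal coordinates, or of the minimum and the sum of the logarithms. Each subrisk is an increasing function of a location-scale variable $\bs N$. The pivot $(\bs N^{(3)}-\bs N^{(1)})/|\bs N^{(2)}-\bs N^{(1)}|$ has a continuous law free of $\theta$, and so yields an appropriate model based on two observations. The proof of part 1 now gives $(S_2)$.

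For gamma observations $x_1,x_2,x_3$ put
$$\sigma=x_1+x_2+x_3,\quad\pi=x_1x_2x_3,\quad s=x_1+x_2,\quad v=\log(x_1/x_2).$$
Then $\pi=(\sigma-s)s^2/(4\cosh^2(v/2))$. The joint density with respect to $dx_1\,dx_2\,dx_3/\pi$ is a function of $T=(\sigma,\pi)$. On each of the two branches $s<2\sigma/3$ and $s>2\sigma/3$ we have
$$\frac{dx_1\,dx_2\,dx_3}{\pi}=dv\,\frac{ds}s\,\frac{d\sigma}{\sigma-s}=\frac{dv\,d\sigma\,d\log\pi}{|2\sigma-3s|}.$$
Hence the conditional law of $\bs v$ given $\bs T$ has no atoms, and its distribution function evaluated at $\bs v$ serves as $\bs V$.

The part $s<\sigma/2$ of a level set of $T$, if nonempty, is parametrized by $|v|<v_*$, where $\cosh^2(v_*/2)=\sigma^3/(32\pi)$. On this part the weight $1/(2\sigma-3s)$ varies by a factor of at most $4$. Let $R=se^{K(1+|v|)}$ with $K\ge2$. If $x_3>R$, then $s<\sigma/2$ and $\pi\le\sigma s^2/4<\sigma^3e^{-2K(1+|v|)}/4$. It follows that
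$$e^{v_*}\ge\cosh^2(v_*/2)>e^{2K(1+|v|)}/8>e^{2K|v|},$$
that is, $|v|<v_*/(2K)$. The conditional probability of $\{x_3>R\}$ is therefore at most $2/K$, and $K$ is arbitrarily large.
\end{proof}

\begin{rem}
\begin{enumerate}
\item Suppose that a boundedly complete sufficient statistic exists for every sample size. Then an appropriate integrated model exists for some $n$ \emph{if and only if} each subrisk has an appropriate model for some $n$. By Theorem \ref{thm:unknown}, this equivalence fails for general families.
\item The required sample size does not depend on the number of portfolios. For instance, all $2^m-1$ partial sums can be treated at once. Series of different lengths can be cut to their common period.
\item Let $\kappa=\kappa_n\to0$. By the last assertion of Theorem \ref{thm:main} and the Glivenko--Cantelli theorem, $\RC_w(\alpha;\bs D)$ converges in probability to the true $\alpha$-quantile of $w\cdot\bs X$ whenever that quantile is unique.
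\item Theorem \ref{thm:main} is an existence result. When $n(1-\alpha)$ is small, the capital from (\ref{eq:final}) is governed by the remote mass and is typically very large. The model depends on the order of the observations. It need not be a mixture of the laws $P_\theta$, and it may put mass outside their support. For normal subrisks, (\ref{eq:mvt}) is the practical choice.
\end{enumerate}
\end{rem}

\section{Conclusion}
Exact solvency probabilities for all subrisks and their sum can be attained without a correction factor and without knowledge of the true parameters. In the normal setting of \cite{fw17} this is done by the explicit model (\ref{eq:mvt}), and the fiducial marginals can be kept precisely when the sample sizes agree. For complete families, normal or not, aggregation costs at most three observations beyond the $k\ge2$ used for the single subrisks.

Several questions remain. We do not know whether Theorem \ref{thm:main} holds for all portfolios simultaneously, or for independent subrisks from families such as the Weibull family with unknown shape, for which we have not verified $(S_k)$. It would also be useful to know how small the capital of an appropriate integrated model can be at high confidence levels.

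\end{document}
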